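# On the exact minimax Skorokhod risk in Gaussian regression with a piecewise Lipschitz function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Consider the observations
$$Y_i=g(i/n)+\epsilon_i,\qquad 1\le i\le n,$$
where the errors are independent and identically distributed, $E\epsilon_1=0$, $E\epsilon_1^2=\sigma^2>0$, and $E|\epsilon_1|^p<\infty$ for some $p>2$. Fix $L>0$. The unknown $g$ belongs to the class $\mathcal G_n$ of functions
$$g=f+\sum_l\Delta_l1_{[\tau_l,1]},\qquad |f(t)-f(t')|\le L|t-t'|,$$
with at most $M_n\ge1$ jump points $\tau_l$, which are at least $\delta_n$ away from each other and from $0$ and $1$. The sizes $\Delta_l$ are arbitrary. We put $\psi_n=(L\sigma^2\log n/n)^{1/3}$ and assume that
$$\log M_n=o(\log n),\qquad \delta_n/\psi_n\to\infty.\tag{1}$$
The loss is the Skorokhod distance
$$d_S(x,y)=\inf_{\lambda\in\Lambda}\{\|x-y\circ\lambda\|_\infty+\|\lambda-\mathrm{id}\|_\infty\},$$
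where $\Lambda$ is the set of increasing homeomorphisms of $[0,1]$.

For a single jump, Kang, Koo and Park [1] proposed to subtract an estimated jump from the data, smooth with a kernel of bandwidth $h$, and add the jump back. Račkauskas and Tamulis [2] bounded the Skorokhod risk of this estimator by $c(h+h^{-1}n^{-1/2})$ plus terms involving the errors of the estimated jump. Their bound is of order $n^{-1/4}$ at best. Boysen *et al.* [3] later proved that jump-penalized least squares is Skorokhod consistent for càdlàg functions under sub-Gaussian errors, and found its rate for step functions. Spokoiny [4] showed that, outside small neighbourhoods of the jumps, not knowing their positions costs essentially nothing.

Exact constants are known for other losses. Oudshoorn [5] proved that finitely many jumps do not change Pinsker's constant in $L_2$. For Gaussian errors and no jumps, Korostelev [6] proved that the minimax risk in the uniform norm is $(1+o(1))\psi_n$. Donoho [7] explained such constants through optimal recovery, and Lepski [8] treated the estimation of the maximum of a signal.

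The aim of this paper is to find the exact constant for $d_S$. It equals Korostelev's constant when $L\le2$ and is strictly smaller when $L>2$. Put
$$\kappa(L)=\begin{cases}1,&L\le2,\\[1mm] \dfrac{\big((L+2)^{3/2}-4\big)^{2/3}}{2^{1/3}L},&L>2.\end{cases}$$
This function decreases from $1$ to $2^{-1/3}$ on $[2,\infty)$.

**Theorem 1.** *Assume (1).*

*(i) For every $\gamma>0$ there are estimators $\hat g$, constructed from the data and $\gamma,L,\sigma,M_n$ only, such that*
$$\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{g\in\mathcal G_n}Ed_S(\hat g,g)\le\kappa(L)+\gamma .$$

*(ii) If the errors are Gaussian, then*
$$\lim_{n\to\infty}\psi_n^{-1}\inf_{\hat g}\sup_{g\in\mathcal G_n}Ed_S(\hat g,g)=\kappa(L).$$
*The lower bound remains true when the jumps are fixed and known, or absent.*

We deduce this from the exact trade-off between horizontal and vertical errors. For $w>0$ let
$$V_w(x,y)=\inf\{\|x-y\circ\lambda\|_\infty:\ \lambda\in\Lambda,\ \|\lambda-\mathrm{id}\|_\infty<w\psi_n\},$$
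and let $r(w)$ be the positive root of
$$2r^3-(r-Lw/2)_+^3=1.\tag{2}$$

**Theorem 2.** *Assume (1). For every $w>0$, both parts of Theorem 1 hold with $V_w$ in place of $d_S$ and $r(w)$ in place of $\kappa(L)$. The estimators now depend also on $w$.*

Thus, under the smoothness and moment conditions of [2], the order $n^{-1/4}$ is replaced by $(\log n/n)^{1/3}$, with a constant that cannot be improved for Gaussian errors. No preliminary estimators of the jumps and no bounds on their sizes are assumed.

The estimator is not that of [1]. It is a kernel estimate to which a fast oscillation is added on purpose. A time change can then stretch a crest of the oscillation over a peak of $g$ that the noise has hidden. The construction needs $L$ and $\sigma$, and its justification is purely asymptotic.

Several ingredients are borrowed. The reduction to noise bounded in $L_2$ and the use of many independent blocks in the lower bound follow [6, 7]. Heavy tails are handled by Huber's estimator with a high truncation level, in the spirit of Catoni [9]. One-sided kernels near a jump are used by Müller [10]. The allowed pairs in Lemma 4 are a variant of the free space of Alt and Godau [11].

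## 2. Proof of Theorem 2

We begin with the upper bound. Fix $r>r(w)$. By (2) we can choose $q\in[0,1)$ such that
$$s:=2(1-q)<Lw/r,\qquad r^3(2-q^3)>1.\tag{3}$$
Measure values in units of $r\psi_n$ and time in units of $r\psi_n/L$. Then $f$ is 1-Lipschitz on $[0,\ell]$, where $\ell=L/(r\psi_n)$. The errors have variance $\sigma_n^2=\sigma^2/(r\psi_n)^2$, and the spacing of the jumps tends to infinity. It suffices to obtain expected vertical error at most $1+o(1)$ with time displacement at most $s+o(1)$. Throughout, $n$ is large and all estimates are uniform in $g$.

**The kernel.** Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and put
$$k(z)=\big(1-\tfrac12|z|-\tfrac12(|z|-s)_+\big)_+ .\tag{4}$$
The support of $k$ is $[-T,T]$ with $T=2-q$. Also $\int k=2-q^2$ and $\|k\|^2=\frac23(2-q^3)$.

Let $Z$ have density $K=k/\int k$, let $X=\min(|Z|,s)$, and let $U$ have density $K_0(z)=2(1-z)$ on $[0,1]$. Angle brackets denote averaging over these auxiliary variables. With $Q=2-3q^2+q^3$, set
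$$a=\frac{\langle X\rangle}2=\frac{Q}{3(2-q^2)},\qquad \nu=\langle k(Z)\rangle=\|K\|\,\|k\|=\frac{2(2-q^3)}{3(2-q^2)},$$
$$b=\langle|Z|\rangle,\qquad \zeta=b+\sqrt2\,\nu-1 .$$
Averaging (4) gives the first of the following relations, and the others are then immediate:
$$b+\nu=1+a,\qquad 0<2a\le\tfrac23\le\nu\le1,\qquad b\le1-a,\qquad 0\le\zeta\le1.\tag{5}$$
For $0\le u<s$ let $S(u)=P(X\ge u)$ and $\pi(u)=\langle(X-u)_+\rangle$.

**Lemma 3.** *(i) If $|h|\le u<s$, then*
$$\|k-S(u)k(\cdot-h)\|\le\Big(1-\frac{\pi(u)}{2a}\Big)\|k\|.$$
*(ii) There is $m\in[0,\min(s,0.6)]$ such that $\big\langle\big||Z|-m\big|\big\rangle\le1-\zeta$.*

*Proof.* (i) We have $\|k'\|^2=1+q$. For $0<z\le s$, the quantity $|k'(x+z)-k'(x)|$ is at least $1$ when $0\in(x,x+z)$. It is at least $1/2$ when $T$ or $-T$ lies in $(x,x+z)$. These three sets of $x$ are disjoint, so $\|k'(\cdot+z)-k'\|^2\ge3z/2$ and
$$\Gamma(z):=\int k'(x)k'(x+z)\,dx\le1+q-3z/4 .$$
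With $v=1-u/2\in(q,1]$ this gives
$$\|k-k(\cdot-h)\|^2=2\int_0^{|h|}(|h|-z)\Gamma(z)\,dz\le(1+q)u^2-\frac{u^3}4=2(1-v)^2(1+v+2q).$$
Write $S=S(u)$ and $G=1-\pi(u)/(2a)$. Integration gives
$$S=\frac{2v^2-q^2}{2-q^2},\qquad G=\frac{1-v}{Q}\big(2(1+v+v^2)-3q^2\big).$$
Since $\|k-Sk(\cdot-h)\|^2=(1-S)^2\|k\|^2+S\|k-k(\cdot-h)\|^2$, it suffices to prove
$$G^2-(1-S)^2\ge\frac{3S(1-v)^2(1+v+2q)}{2-q^3}.\tag{6}$$
Using $(1+v)(2-q)\ge2-q^2$, we get
$$G-(1-S)=\frac{1-v}Q\Big(2v^2-3q^2+2q^2\frac{(1+v)(2-q)}{2-q^2}\Big)\ge\frac{(1-v)(2-q^2)S}{Q}.$$
The left side of (6) is therefore at least $2(1-S)(G-1+S)\ge4S(1-v)^2(1+v)/Q$.

It remains to check that $4(2-q^3)\ge3Q\big(1+2q/(1+v)\big)$. The worst case is $v=q$, where the inequality becomes
$$2-10q+9q^2+q^2(20q-13q^2)\ge0 .$$
For $q\le1/4$ we have $2-10q+9q^2>0$, and the last term is nonnegative. For $q\ge1/4$ we have $20q-13q^2\ge4$, and $2-10q+13q^2>0$.

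(ii) For $0\le m\le s$,
$$\big\langle\big||Z|-m\big|\big\rangle=b-m+\frac{2m^2-m^3/3}{2-q^2}.$$
Put $\omega=2-\sqrt2$. By (5), the required inequality is
$$3m(2-q^2)-6m^2+m^3\ge4(1-\omega)-6q^2+2(1+\omega)q^3 .$$
If $q\le1/\sqrt2$, take $m=\omega\le s$. As $6\omega-6\omega^2+\omega^3=4(1-\omega)$, the inequality reduces to $q^2(6-3\omega-2(1+\omega)q)\ge0$, which is true. If $q>1/\sqrt2$, take $m=0$. This works because the right side decreases on $[0,1]$ and is negative at $q=1/\sqrt2$. ∎

**The estimator.** Divide $[0,\ell]$ into equal cells $[z_j,z_{j+1})$, the last one closed, of length
$$\eta\sim\big(\log(M_n\log n)/\log n\big)^{1/4}\to0 .$$
Let $\chi$ be the projection onto $[-B,B]$, where $B=\sigma_n^2/\log n$. On each cell put
$$y=\min\Big\{x:\ \sum\chi(Y_i-x)\le0\Big\},\tag{7}$$
summing over the observations in that cell. Extend $y$, $f$ and $g$ to $\mathbb R$ by their end values, and define
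$$c(t)=\langle y(t+Z)\rangle,\qquad c_\pm(t)=\langle y(t\pm|Z|)\rangle,\qquad c^0_\pm(t)=\langle y(t\pm U)\rangle .$$

Call a grid point $\hat\tau\in[50,\ell-50]$ a *mark* if it is the leftmost maximizer of $|y(z)-y(z-)|$ among the grid points of $[\hat\tau-90,\hat\tau+90]$. Marks are more than 90 apart. The *zone* of a mark is $[\hat\tau-H,\hat\tau+H)$, where $H=\eta\lfloor40/\eta\rfloor$.

Let $J=\lceil1/\eta\rceil$. Divide the $j$th cell into $2J$ equal half-open parts, and give them alternately the values $c(z_j)-a$ and $c(z_j)+a$. Outside the zones, this defines $\hat g$. In the zone of $\hat\tau$, we obtain $\hat g(t)$ by projecting this value onto the following interval.

| Position of $t$ | Centre | Radius |
|---|---|---|
| $[\hat\tau-H,\hat\tau-\eta)$ | $c_-(t)$ | $\zeta$ |
| $[\hat\tau-\eta,\hat\tau)$ | $c_-^0(\hat\tau-\eta)$ | $2/3$ |
| $[\hat\tau,\hat\tau+\eta)$ | $c_+^0(\hat\tau+\eta)$ | $2/3$ |
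| $[\hat\tau+\eta,\hat\tau+H)$ | $c_+(t)$ | $\zeta$ |

For the projection $\Pi_I$ onto an interval $I$ we shall use the inequality
$$|\Pi_Ix-x'|\le\max\{|x-x'|,\operatorname{dist}(x',I)\}.\tag{8}$$

**The noise.** Let $\xi_j$ be the statistic (7) computed from the errors of the $j$th cell, and let $\Xi=\max_j|\xi_j|$. The statistic is monotone and translation equivariant. Hence on the $j$th cell, $y-\xi_j$ lies between the infimum and the supremum of $g$ over that cell.

Call a cell *broken* if it contains a jump point. Put $e=0$ on broken cells and $e=y-g$ elsewhere, so that $|e|\le|\xi_j|+\eta$ on the $j$th cell. Let $\Omega$ be the event that

(a) $|\xi_j|\le\eta$ for all cells within distance 100 of $0$, $\ell$ or a jump point, and

(b) $\int_Ie^2\le\|k\|^2$ for every interval $I$ of length 6.

We claim that
$$E(1+\Xi)1_{\Omega^c}\to0.\tag{9}$$

Let $\epsilon$ be a rescaled error and let $|x|\le\log n$. The variable $\chi(\epsilon-x)$ is bounded by $B$ and has variance at most $\sigma_n^2$. Its mean differs from $-x$ by at most
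$$\beta_n=E(|\epsilon|-B/2)_+=O(\sigma_n^pB^{1-p}),$$
which decays like a power of $n$ because $p>2$. The number of observations in a cell, divided by $\sigma_n^2$, is $(1+o(1))r^3\eta\log n$. Bernstein's inequality therefore gives, for $0\le x\le\log n$,
$$P(|\xi_j|>x)\le2\exp\Big\{-(1-o(1))\frac{r^3\eta\log n\,(x-\beta_n)_+^2}{2(1+x/\log n)}\Big\}.\tag{10}$$
Condition (a) involves $O(M_n/\eta)$ cells, and $\eta^3\log n\sim\eta^{-1}\log(M_n\log n)$. So (a) fails with probability $O(\log^{-2}n)$.

By (3), we can fix $A<\|k\|^2$ and $\vartheta<1/2$ with $\vartheta r^3A>1/3$. Put $\bar\xi_j^2=\min(\xi_j^2,\log n)$. By (10), $E\exp(\vartheta r^3\eta\log n\,\bar\xi_j^2)\le C$. By independence, every string of at most $7/\eta$ consecutive cells satisfies
$$P\Big(\eta\sum\bar\xi_j^2>A\Big)\le C^{7/\eta}n^{-\vartheta r^3A}.$$
The truncation does not change this event, since $\eta\log n>A$. There are $n^{1/3+o(1)}$ strings, and $C^{7/\eta}=n^{o(1)}$. If (a) holds and none of these events occurs, then $(\int_Ie^2)^{1/2}\le\sqrt A+O(\eta)$, which gives (b). Hence $P(\Omega^c)=O(\log^{-2}n)$.

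Finally, $E\Xi^2\le n\sigma_n^2$, and by (10), $P(\Xi>\log n)$ decays faster than every power of $n$. Splitting at $\Xi=\log n$ and applying the Cauchy–Schwarz inequality proves (9).

**A rough bound.** Suppose that $|\xi_j|\le h$ within distance 100 of a jump point, where $h\ge\eta$. There, the values of $y$ on adjacent unbroken cells differ by at most $4h$. Its values on the two neighbours of the broken cell differ by at least $|\Delta|-5h$. Consequently,
$$\text{if }|\Delta|>13h,\text{ then an endpoint of the broken cell is a mark.}\tag{11}$$

Take $h=1+\Xi$. As in [2], let $\lambda$ be the piecewise linear time change that sends the marks supplied by (11) to their jump points. Its displacement is at most $\eta$.

Every value $\hat g(t)$ is within 1 of an average of $y$ over part of $[t-3,t+3]$. Near a jump exceeding $13h$, this average avoids the broken cell and uses only the side of the jump that contains $\lambda(t)$. So, for every outcome,
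$$\|\hat g-g\circ\lambda\|_\infty\le C(1+\Xi).$$
By (9), it remains to construct on $\Omega$ a time change with displacement at most $s+o(1)$ and vertical error at most $1+o(1)$.

**A monotone selection.** Put
$$R(t)=\min\{\langle f(t+X)\rangle,\langle f(t-X)\rangle\}+2a .$$
Since $f$ is 1-Lipschitz, $R\ge f$.

**Lemma 4.** *Let $D:\mathbb R\to[0,2a]$ be continuous with bounded support, and suppose that*
$$D(t)\le S(u)D(t')+2a-\pi(u)\quad\text{whenever }|t-t'|\le u<s.\tag{12}$$
*Then there is a nondecreasing function $\theta$ such that $|\theta(t)-t|\le s$, $\theta(t)=t$ wherever $D(t)=0$, and*
$$f(\theta(t))\le\min\{f(t),\,R(t)-D(t)\}.$$
*Moreover, $f(t)-D(t)\le f(x)\le R(t)+\eta$ for all $x$ between $t$ and $\theta(t)$, endpoints included.*

*Proof.* It suffices to define $\theta$ on one component of $\{D>0\}$, with values in its closure $I$. Call $(t,x)\in I^2$ *allowed* if
$$|t-x|\le s,\qquad f(t)-D(t)\le f(x)\le R(t)+\eta .$$
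Let $W(t)$ be the set of $x\in I$ such that $(t',x')$ is allowed whenever $t,t',x',x$ is a monotone sequence. The allowed pairs form a closed set containing the diagonal. Hence $W(t)=[\alpha(t),\beta(t)]\ni t$. If $t\le t'\le\beta(t)$, then $\beta(t)\in W(t')$, so $\beta$ is nondecreasing. The same holds for $\alpha$.

Let $\theta(t)$ be the leftmost minimizer of $f$ on $W(t)$. If $t<t'$ and $\theta(t')<\theta(t)$, then both minimizers lie in both windows, which is impossible. So $\theta$ is nondecreasing. The only assertion left to prove is
$$\mu:=\min_{W(t)}f\le R(t)-D(t).$$

Write $\beta=\beta(t)$. We first find $t\le t_1\le x_1\le\beta$ such that
$$(t_1,x_1)=(t,t+s),\quad\text{or}\quad f(x_1)>R(t_1),\quad\text{or}\quad f(x_1)\ge\mu+D(t_1).\tag{13}$$
This is clear if $\beta=t+s$. If $\beta=\max I$, take $t_1=x_1=\beta$, where $D$ vanishes. Otherwise there are pairs $(t',x')$ that are not allowed, with $t\le t'\le x'<t+s$ and $x'\downarrow\beta$. A limit point $(t_1,\beta)$ of these satisfies $f(\beta)\ge R(t_1)+\eta$ or $f(t_1)\ge f(\beta)+D(t_1)$. Take $x_1=\beta$ in the first case and $x_1=t_1$ in the second. In the same way we find $\alpha(t)\le x_0\le t_0\le t$ satisfying the mirror image of (13).

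Suppose that $\mu>R(t)-D(t)$. Let $t^*$ minimize $R-D$ on $[t_0,t_1]$, let $\mu^*<\mu$ be the minimum, and put $F=f-\mu^*$. Then $F>0$ on $W(t)$. Let $u=x_1-t^*$.

If $u\ge s$, then $\langle F(t^*+X)\rangle>0\ge D(t^*)-2a$. If $u<s$, the first alternative in (13) is excluded, and either of the others gives $F(x_1)>D(t_1)$. By the Lipschitz condition and (12),
$$\langle F(t^*+X)\rangle\ge S(u)F(x_1)-\pi(u)>S(u)D(t_1)-\pi(u)\ge D(t^*)-2a .$$
Likewise $\langle F(t^*-X)\rangle>D(t^*)-2a$. Together these give $R(t^*)-D(t^*)>\mu^*$, a contradiction. ∎

**The continuous part.** From now on we work on $\Omega$. In this step only, $c$, $c_\pm$, $c^0_\pm$ and $\hat g$ are computed from $f+e$ instead of $y$, with the same marks. Let $N$, $N_\pm$, $N^0_\pm$ be the corresponding averages of $e$. By (b) and the Cauchy–Schwarz inequality,
$$|N|\le\nu,\quad|N_\pm|\le\sqrt2\,\nu,\quad|N_\pm-N|\le\nu,\quad|N_\pm^0|\le\tfrac43,\quad|N_\pm^0-N|\le\tfrac43 .\tag{14}$$
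For the last two bounds, note that $\|k\|^2\le\|K_0\|^2=4/3$. Also $\|K_0-K\|\le\|K_0\|$, because $2\int K_0k\ge4/3\ge\int Kk$.

Lemma 3(i) and (b) give
$$\frac{2a}\nu|N(t)-S(u)N(t')|\le2a-\pi(u),\qquad|t-t'|\le u<s .$$
Hence both functions $D_\pm=\frac{2a}\nu(\pm N-2\eta)_+$ satisfy (12). By (a), they vanish outside $[0,\ell]$ and within distance 90 of $0$, $\ell$ and the jump points.

Apply Lemma 4 to $(f,D_-)$ and to $(-f,D_+)$. Use the first selection where $N\le0$ and the second where $N\ge0$. Both fix the zeros of the continuous function $N$, so the resulting $\theta$ is nondecreasing. We claim that, for $x$ between $t$ and $\theta(t)$,
$$|f(x)-c(t)|\le1+a+\eta,\qquad|f(x)-c_\pm(t)|\le1+\zeta+\eta,\tag{15}$$
and that
$$|f(\theta(t))-c(t)|\le1-a+2\eta,\qquad|f(\theta(t))-c^0_\pm(t)|\le\tfrac53.\tag{16}$$

By symmetry assume $N(t)\le0$, and omit the argument $t$. Since $D_-\le-N$, we have $f+N\le f(x)\le R+\eta$. The Lipschitz condition gives
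$$c_\pm-N_\pm-b\le f\le R\le c_\pm-N_\pm+b .$$
Averaging over the two signs gives the same inequalities with $c-N$ in place of $c_\pm-N_\pm$. With (5) and (14), this proves (15), and also $f(x)\ge c-b\ge c-(1-a)$. Next,
$$f(\theta)\le R-D_-\le c+b+(1-2a/\nu)|N|+2\eta\le c+1-a+2\eta .$$
Finally, $f+N\le f(\theta)\le f$ and $|f-c^0_\pm+N^0_\pm|\le\langle U\rangle=1/3$. So (14) completes the proof of (16).

We now turn $\theta$ into a continuous time change. By (b), all five averages change by $o(1)$ when their argument changes by $O(\eta)$. Put $z_j'=\hat\tau$ if $z_j=\hat\tau\pm\eta$ for a mark $\hat\tau$, and $z_j'=z_j$ otherwise. Let $x_j=\theta(z'_j)$. These points increase weakly from $0$ to $\ell$, and $x_{j+1}-x_j\le5$.

Each $x\in[x_j,x_{j+1}]$ lies between $t$ and $\theta(t)$, where $t$ is the point of $[z_j',z_{j+1}']$ nearest to $x$. So (15) gives $|f(x)-c(z_j)|\le1+a+o(1)$. Divide $[x_j,x_{j+1}]$ into $J$ equal pieces. Label a piece $+$ if $f\ge c(z_j)$ at its left end, and $-$ otherwise. On a piece labelled $\pm$,
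$$|f-(c(z_j)\pm a)|\le1+o(1).$$
By (16), at the points $x_j$ and $x_{j+1}$ this holds with both signs.

Merge neighbouring pieces that have equal labels. Then add one-point pieces at $x_j$ and $x_{j+1}$ until the labels form the string $-,+,\dots,-,+$ of length $2J$. Let $\lambda_0$ map the $2J$ parts of the $j$th cell linearly onto these pieces. The function $\lambda_0$ is continuous and nondecreasing, and its displacement is at most $s+O(\eta)$.

Before the projections are made, the vertical error is at most $1+o(1)$. On the two cells adjacent to a mark we have $\lambda_0\equiv\theta(\hat\tau)$, so (8) and (16) show that the projection preserves this bound. In the rest of the zone, (8) and (15) do the same. Hence
$$\|\hat g-f\circ\lambda_0\|_\infty\le1+o(1).\tag{17}$$

**The jumps.** We return to the estimator computed from $y$. Call a jump *large* if $|\Delta|>13\eta$. By (11), a large jump at $\tau$ has a mark $\hat\tau$, and its broken cell lies in $[\hat\tau-\eta,\hat\tau+\eta)$.

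Let $t$ be outside the zones of these marks. On $[t-3,t+3]$, both $g-f$ and $y-f-e$ are within $O(\eta)$ of one constant. The construction of $\hat g$ commutes with adding a constant, so (17) gives
$$|\hat g(t)-g(\lambda_0(t))|\le1+o(1).\tag{18}$$

In the zone of a large jump, $\theta$ is the identity, so $\lambda_0$ fixes $\hat\tau\pm H$. We redefine $\lambda_0$ between these points, starting with the right half. For every interval $[\alpha,\beta]$,
$$\Big|\int_\alpha^\beta\big(f(x+z)-f(x)\big)\,dx-z\big(f(\beta)-f(\alpha)\big)\Big|\le z^2 .$$
Since $\langle Z\rangle=0$ and $\langle Z^2\rangle\le2b\le2$, the mean value theorem gives a point $x_+\in[\hat\tau+5,\hat\tau+35]$ with
$$|\langle f(x_++Z)\rangle-f(x_+)|\le1/15 .$$
With $m$ from Lemma 3(ii), put
$$\lambda_0(\hat\tau)=\tau,\qquad\lambda_0(t)=\max\{t,\min(t+m,x_+)\}\quad\text{for }\hat\tau+\eta\le t\le\hat\tau+H,$$
and interpolate linearly on $[\hat\tau,\hat\tau+\eta]$. On $[\hat\tau+\eta,\hat\tau+50]$ we have $|y-g|\le2\eta$. There are three cases.

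1. Let $\hat\tau\le t<\hat\tau+\eta$. The convex function $\langle|U-u|\rangle=\frac13-u+2u^2-\frac23u^3$ is at most $1/3$ on $[0,0.6]$. So $g(\lambda_0(t))$ is within $1/3+O(\eta)$ of $c^0_+(\hat\tau+\eta)$, and (18) holds.

2. Let $\hat\tau+\eta\le t\le x_+-m$. By Lemma 3(ii), $|g(t+m)-c_+(t)|\le1-\zeta+2\eta$, and (18) holds.

3. Let $x_+-m<t<\hat\tau+H$. By the choice of $x_+$ and (5),
$$|g(\lambda_0(t))-c(t)|\le\max(m+\tfrac1{15},\,b)+2\eta\le1-a+2\eta,$$
$$|g(\lambda_0(t))-c_+(t)|\le b+m+2\eta\le1+\zeta+2\eta .$$
Now (18) follows from (8).

The left half of the zone is symmetric, with $g(\tau)$ read as $g(\tau-)$.

Let $\lambda_1$ be the piecewise linear homeomorphism that sends $\hat\tau$ to $\tau$ for all large jumps, and put $\lambda=(1-\eta)\lambda_0+\eta\lambda_1$. Then $\lambda$ is an increasing homeomorphism and $\|\lambda-\lambda_0\|_\infty=O(\eta)$. For each large jump, $\lambda(t)\ge\tau$ exactly when $t\ge\hat\tau$. Therefore, on $\Omega$,
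$$\|\hat g-g\circ\lambda\|_\infty\le1+o(1),\qquad\|\lambda-\mathrm{id}\|_\infty\le s+o(1)<Lw/r .$$
Together with the rough bound, this gives $EV_w(\hat g,g)\le(r+o(1))\psi_n$ in the original units. This proves part (i).

**The lower bound.** Part (ii) follows from part (i) and the next lemma. We allow several values of $w$ at once, because Theorem 1 needs this.

**Lemma 5.** *Let the errors be Gaussian and let $g_0$ be a fixed step function. Fix finitely many pairs $(r_i,w_i)$ with $w_i>0$ and $0<r_i<r(w_i)$. There are priors on the functions $g=g_0+f$, with $f$ $L$-Lipschitz, such that, uniformly over all estimators,*
$$P\big(V_{w_i}(\hat g,g)<r_i\psi_n\text{ for some }i\big)\to0 .$$

*Proof.* Assign to the pairs disjoint intervals on which $g_0$ is constant. We construct the prior independently on each of them.

Fix $i$, choose $r\in(r_i,r(w_i))$, and rescale as before. Put $s=Lw_i/r$, $q=(1-s/2)_+$ and $\rho=r_i/r<1$. Define $k$ by (4). Then $\|k\|^2=\frac23(2-q^3)$, and (2) gives $r^3\|k\|^2<2/3$. Let
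$$y_0(z)=\max(1-|z|/2,\,q),$$
$$f_*(z)=\max\{y_0(z),\,2-|z|\},\qquad f_v(z)=\min\{y_0(z),\,(|z-v|-s)_+\},$$
where $v$ runs through a finite $(1-\rho)$-net in $[-s,s]$. These functions are 1-Lipschitz and equal $q$ outside $[-2s-2,2s+2]$.

We have $f_*-y_0=y_0-f_0=k$. Moreover,
$$\|y_0-f_v\|^2=2\iint_{\alpha>\beta}\operatorname{Leb}\{z:\ y_0(z)>\alpha,\ (|z-v|-s)_+<\beta\}\,d\alpha\,d\beta .$$
The set is the intersection of intervals centred at $0$ and $v$, so its length is greatest for $v=0$. Thus every member of the family is within $\|k\|$ of $y_0$ in $L_2$.

Fill the assigned interval with $n^{1/3-o(1)}$ disjoint blocks of length $4s+4$. In each block, independently, let $f+q$ be a uniformly chosen member of the family, translated to the centre of the block. Put $f=0$ outside all blocks.

Consider one block, with the origin at its centre, and write $\tilde g=\hat g-g_0+q$. The event $V_{w_i}(\hat g,g)<r_i\psi_n$ implies the following:

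- if $f_*$ was chosen, then $\tilde g(t)>2-\rho$ for some $|t|\le s$;
- if $f_v$ was chosen, then $\tilde g(t)<|t-v|+\rho$ for all $|t|\le s$.

No function $\tilde g$ meets these conditions for all members of the family. So, given the data, at least one choice in each block is incompatible with the event.

Let $n_0$ be the size of the family, and let $p_\iota$ be the density of the observations in a block under the choice $\iota$. The blocks are independent, and the posterior is a product over blocks. The smallest posterior probability in a block has mean $n_0^{-1}\int\min_\iota p_\iota$. The event therefore has probability at most
$$\prod_{\text{blocks}}\Big(1-n_0^{-1}\int\min_\iota p_\iota\Big).\tag{19}$$

Let $\bar p$ be the density corresponding to $y_0$. Under $\bar p$, the variable $\log(p_\iota/\bar p)$ is normal with mean $-\varsigma_\iota^2/2$ and variance $\varsigma_\iota^2$. By Riemann sums,
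$$\varsigma_\iota^2\le(r^3\|k\|^2+o(1))\log n .$$
With $\bar p$-probability at least $1/2$, all $n_0$ of these variables are within $C\sqrt{\log n}$ of their means. Hence $\int\min_\iota p_\iota\ge n^{-r^3\|k\|^2/2-o(1)}$. Since $r^3\|k\|^2/2<1/3$, the product (19) tends to zero. Summing over $i$ finishes the proof. ∎

## 3. Proof of Theorem 1

We first show that
$$\inf_{w>0}\,(r(w)+w)=\kappa(L).\tag{20}$$
The function $r(w)$ is constant once $Lw\ge2r(w)$, so only $Lw\le2r(w)$ matters. This part of the curve (2) is parametrized by
$$r=(2-q^3)^{-1/3},\qquad w=2r(1-q)/L,\qquad 0\le q<1 .$$
On it,
$$r+w=\frac{L+2-2q}{L(2-q^3)^{1/3}} .$$
The derivative in $q$ has the sign of $(L+2)q^2-4$. For $L\le2$ the infimum is $1$, approached as $q\to1$. For $L>2$ it is attained at $q=2/\sqrt{L+2}$, and substitution gives (20).

Since $d_S\le V_w+w\psi_n$, part (i) follows from (20) and Theorem 2.

For part (ii), fix $\delta\in(0,1/4)$. Apply Lemma 5 with $w_i=i\delta$ and $r_i=r(w_i)-\delta$, for $1\le i\le1/\delta+1$. Suppose that $d_S(\hat g,g)<(\kappa(L)-2\delta)\psi_n$, and take a time change that witnesses this inequality. Let $u\psi_n$ be its displacement. Then $u<1$, so $w_i-\delta\le u<w_i$ for some $i$. By (20), the vertical error is less than
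$$(\kappa(L)-\delta-w_i)\psi_n\le r_i\psi_n .$$
By Lemma 5, this has probability $o(1)$ under the prior, uniformly over estimators. The Bayes risk, and hence the minimax risk, is at least $(\kappa(L)-2\delta-o(1))\psi_n$. Letting $\delta\to0$ and using part (i) completes the proof. ∎

## References

[1] K.-H. Kang, J.-Y. Koo, C.-W. Park, Kernel estimation of discontinuous regression functions, *Statist. Probab. Lett.*, **47**, 277–285 (2000).

[2] A. Račkauskas, A. Tamulis, *On uniform error of kernel estimate of discontinuous regression function*.

[3] L. Boysen, A. Kempe, V. Liebscher, A. Munk, O. Wittich, Consistencies and rates of convergence of jump-penalized least squares estimators, *Ann. Statist.*, **37**, 157–183 (2009).

[4] V.G. Spokoiny, Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice, *Ann. Statist.*, **26**, 1356–1378 (1998).

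[5] C.G.M. Oudshoorn, Asymptotically minimax estimation of a function with jumps, *Bernoulli*, **4**, 15–33 (1998).

[6] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Teor. Veroyatnost. i Primenen.*, **38**, 875–882 (1993).

[7] D.L. Donoho, Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields*, **99**, 145–170 (1994).

[8] O.V. Lepski, Estimation of the maximum of a nonparametric signal up to a constant, *Theory Probab. Appl.*, **38**, 152–158 (1993).

[9] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185 (2012).

[10] H.-G. Müller, Change-points in nonparametric regression analysis, *Ann. Statist.*, **20**, 737–761 (1992).

[11] H. Alt, M. Godau, Computing the Fréchet distance between two polygonal curves, *Internat. J. Comput. Geom. Appl.*, **5**, 75–91 (1995).

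**Summary.** The regression function is $L$-Lipschitz apart from $n^{o(1)}$ sufficiently separated jumps of arbitrary sizes, and $L$ and $\sigma$ are known. For Gaussian errors, the minimax Skorokhod risk is asymptotically $\kappa(L)(L\sigma^2\log n/n)^{1/3}$. The constant $\kappa(L)$ is explicit, and it is less than 1 exactly when $L>2$. The upper bound needs only a moment of order greater than two.
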